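# The Critical Hölder Exponent for Efficient Fronts of Cone-D.C. Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers unconstrained cone-d.c. programming with $n$ variables and $p=m+1\ge 2$ objectives. For $m\le n\le 2m$ put $\alpha_*=(3m-n)/(m+n)$. If $\alpha_*<\alpha\le1$, every antichain that is the graph of a $C^{1,\alpha}$ function over a cube is the efficient front of such a program. If $0<\alpha<\alpha_*$, this is false. With two variables and two objectives the critical exponent is $1/3$. Every nonempty compact antichain is an efficient front when $n\ge 2p-1$, and this number cannot be lowered.

**Keywords** Cone-d.c. function, Efficient front, ε-directional derivative, Marginal function, Hölder exponent.

**2020 MR Subject Classification** 90C29, 90C26, 26B25.

## §1. Introduction

The efficient values of a convex vector program lie on a convex hypersurface. A good part of convex analysis survives for differences of convex functions (d.c. functions), notably in Toland's duality [1] and Hiriart-Urruty's optimality condition [2]. Yin and Li [3] gave vector versions of both for the program

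$$\text{(P):}\qquad D\text{-}\min\ F(x)=f(x)-g(x),\qquad x\in\mathbb R^n,$$

where $f,g:\mathbb R^n\to\mathbb R^p$ are convex with respect to a cone $D$. Later papers, such as [4,5], developed the optimality conditions further.

Call the set of efficient values of (P) its *front*. For order-complete spaces, the duality theorem [3, Theorem 4.2] places each point of the front in a set $g_s^*(T)-f^*(T)$. This set is a translate of the front of the convex program with objective $f(x)-T^Tx$. One would like to improve this pointwise description to a statement about the whole front, for example that it consists of countably many d.c. pieces. We show that this improvement is false whenever $n\ge p\ge2$, and we measure how freely the front can be prescribed.

A front is an *antichain*: no two of its points are comparable. Put $m=p-1\ge1$ and

$$\alpha_*=\frac{3m-n}{m+n}.$$

Graphs are taken over the cube $[0,1]^m$, in the coordinates (2.1) below. For every closed pointed convex cone $D$ with nonempty interior we prove the following.

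1. If $m<n\le 2m$ and $\alpha_*<\alpha\le1$, every $C^{1,\alpha}$ graph that is an antichain is the front of some (P) (Theorem 4.2).
2. If $m\le n\le2m$ and $0<\alpha<\alpha_*$, some such graph is not contained in the front of any (P) (Theorem 3.1). If $F$ must have a locally Lipschitz derivative, this holds for all $0<\alpha<1$ (Theorem 3.2).
3. If $n\ge2m+1$, every nonempty compact antichain is a front (Theorem 4.3).

Thus the critical exponent falls from $1$ to $1/3$ as $n$ goes from $p-1$ to $2p-2$. With one more variable, no strengthening of the theorems of [3] can exclude any nonempty compact antichain. The endpoint $\alpha=\alpha_*$ for $m<n\le2m$ is not decided here.

To our knowledge the exponent $\alpha_*$ is new. The closest earlier results concern marginal functions and critical values. A finite infimum of uniformly $C^{1,1}$ functions is semiconcave, hence d.c. [6], and Kiselman [7] studied the smoothness lost in partial minimization of smooth convex functions. Pavlica and Zajíček [8] proved a Morse–Sard theorem for d.c. mappings on the plane.

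Three ideas in the proofs have precedents. Lemma 2.3 is a version for functions of the volume-sensitive bound on Macbeath regions due to Arya, Arya, da Fonseca and Mount [9], in the tradition of [10]. The stepwise concentration of a Hessian in Theorem 4.1 is similar in spirit to the laminates of [11]. The Cantor parametrization in Theorem 4.3 follows Whitney [12] and Kaufman [13].

In Section 2 the ε-directional derivative is used to build a covering on whose cells $F$ is almost affine. Section 3 derives the lower bound from it, and Section 4 contains the constructions.

## §2. ε-Directional Derivative and a Covering Lemma

Throughout, $D\subset\mathbb R^p$ is a closed pointed convex cone with nonempty interior. Order completeness is not assumed. Take an interior point of the positive polar cone as last coordinate functional, and an interior direction of $D$ as last axis. After scaling we have $\mathbb R^p=\mathbb R^m\times\mathbb R$ and, for some $L$,

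$$\{(z,t):t\ge L|z|\}\subset D\subset\{(z,t):t\ge|z|\}.\tag{2.1}$$

Fix any such coordinates, and put $e=(0,1)$ and $I=[0,1]^m$.

The class $C^{1,\alpha}$ consists of the functions on $\mathbb R^m$ whose gradient is bounded and $\alpha$-Hölder. We write $\Gamma(\varphi)=\{(y,\varphi(y)):y\in I\}$. By (2.1), this is an antichain if $\varphi$ has Lipschitz constant less than $1$. The closed Euclidean unit ball is $\mathbb B$, the Lebesgue outer measure of a set $S$ is $|S|$, and

$$\Delta_v a(x)=a(x+v)+a(x-v)-2a(x).$$

**Definition 2.1.** *A map $f$ is $D$-convex if its Jensen gaps $tf(x)+(1-t)f(x')-f(tx+(1-t)x')$, $0\le t\le1$, lie in $D$. A $D$-d.c. map is a difference of two $D$-convex maps. A value $y$ of $F$ is efficient if $F(\mathbb R^n)\cap(y-D)=\{y\}$, and weakly efficient if $F(\mathbb R^n)\cap(y-\operatorname{int}D)=\emptyset$.*

An antichain $Y$ is the front of $F$ whenever

$$Y\subset F(\mathbb R^n)\subset Y+D.\tag{2.2}$$

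The first lemma is the familiar description by control functions (compare [14]).

**Lemma 2.1.** *For $F:\mathbb R^n\to\mathbb R^p$ the following are equivalent:*

(a) *$F$ is $D$-d.c.;*

(b) *every component $F_i$ is d.c.;*

(c) *there is a convex function $h_0$ such that all the functions $h_0\pm F_i$ are convex.*

**Proof.** If (a) holds, (2.1) shows that $f_p\pm f_i$ and $g_p\pm g_i$ are convex, so $h_0=f_p+g_p$ satisfies (c). If (c) holds, each Jensen gap of $F$ has norm at most $\sqrt p$ times the corresponding gap of $h_0$. Choose $C$ with $Ce+\sqrt p\,\mathbb B\subset D$. Then $F+Ch_0e$ and $Ch_0e$ are $D$-convex, which gives (a). Clearly (c) implies (b). For the converse, let $h_0$ be the sum of the $2p$ convex functions in decompositions of the $F_i$. ∎

For the rest of this section fix such $F$ and $h_0$, and put $h(x)=h_0(x)+|x|^2$. At each $x$ choose $\xi_i^\pm\in\partial(h_0\pm F_i)(x)$. The two first-order remainders of $h_0\pm F_i$ at $x$ are nonnegative. Their mean is a first-order remainder of $h_0$, so it is at most $\Delta_vh_0(x)$. Taking half their difference gives

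$$\left|F_i(x+v)-F_i(x)-\tfrac12\langle\xi_i^+-\xi_i^-,v\rangle\right|\le\Delta_vh(x).$$

Write $F=(u,w)$ with $u:\mathbb R^n\to\mathbb R^m$. Let $A_x$ be the $m\times n$ matrix with rows $\frac12(\xi_i^+-\xi_i^-)$, $i\le m$. The last inequality and the convexity of $h-w$ give

$$|u(x+v)-u(x)-A_xv|\le m\,\Delta_vh(x),\qquad \Delta_vw(x)\le\Delta_vh(x).\tag{2.3}$$

For $0<\varepsilon\le1$, the ε-directional derivative

$$h'_\varepsilon(x;v)=\inf_{t>0}\frac{h(x+tv)-h(x)+\varepsilon}{t}$$

is the support function of the compact convex set $P_x=\partial_\varepsilon h(x)$. This classical fact is the scalar case of [3, Theorem 2.3].

**Definition 2.2.** *For fixed $\varepsilon$, put*

$$\|v\|_x=\frac{h'_\varepsilon(x;v)+h'_\varepsilon(x;-v)}{\varepsilon},\qquad B_x=\{v:\|v\|_x\le1\}.$$

Thus $B_x$ is $\varepsilon$ times the polar of $W_x=P_x-P_x$.

**Lemma 2.2.** i) *We have*

$$\|v\|_x\le1\ \Longrightarrow\ \Delta_vh(x)\le2\varepsilon\ \Longrightarrow\ \|v\|_x\le4.$$

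*In particular $B_x\subset\sqrt\varepsilon\,\mathbb B$, and $\|\cdot\|_x$ is a norm.*

ii) *If $\|x'-x\|_x\le1/16$, then $\frac18\|\cdot\|_x\le\|\cdot\|_{x'}\le8\|\cdot\|_x$.*

**Proof.** Subtracting an affine function changes neither the norms nor the second differences. So assume $h(x)=\min h=0$. Then $h(x+v)\ge|v|^2$ and $h'_\varepsilon(x;\cdot)\ge0$.

i) Let $v\ne0$ and $\|v\|_x\le1$. Then $h'_\varepsilon(x;v)\le\varepsilon$, and the infimum defining it is attained at some $t>0$. Hence $h(x+tv)\le(t-1)\varepsilon$. This forces $t\ge1$, and so $h(x+v)\le h(x+tv)/t\le\varepsilon$. We have shown

$$0\le h\le\varepsilon\quad\text{on }x+B_x,\tag{2.4}$$

which gives the first implication and the inclusion. For the second implication take $t=1$ in both infima.

ii) If $\|x'-x\|_x\le1/2$ and $\|v\|_x\le1/2$, then (2.4) gives $\Delta_vh(x')\le2\varepsilon$, so $\|v\|_{x'}\le4$. Thus $\|\cdot\|_{x'}\le8\|\cdot\|_x$. When $\|x'-x\|_x\le1/16$, it follows that $\|x-x'\|_{x'}\le1/2$, and the two points can be exchanged. ∎

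**Lemma 2.3.** *Let $K\subset R\mathbb B$ be any set and $0<\varepsilon\le1$. There are finitely many points $x_i\in K$ such that the sets $x_i+B_{x_i}$ cover $K$ and*

$$\sum_i|B_{x_i}|\le C\,|K+\sqrt\varepsilon\,\mathbb B|,\qquad \sum_i\frac1{|B_{x_i}|}\le C\varepsilon^{-n}.\tag{2.5}$$

*The constant depends only on $n$, $h$ and $R$.*

**Proof.** Write $B_i,P_i,W_i$ for the sets attached to $x_i$, and put $\theta=1/65$. Call a finite family in $K$ separated if the sets $S_i=x_i+\theta B_i$ are pairwise disjoint.

i) We show that every separated family satisfies (2.5). The first inequality follows from disjointness and Lemma 2.2.

Let $c_i$ be the centroid of $P_i$. The standard inclusion $-(P_i-c_i)\subset n(P_i-c_i)$ gives $c_i+2\eta W_i\subset P_i$, where $\eta=1/(2n+2)$. We claim that the sets $c_i+\eta W_i$ have bounded overlap. For $\xi\in\mathbb R^n$ put

$$h_\xi=h-\langle\xi,\cdot\rangle,\qquad \Sigma=\{z:h_\xi(z)\le\min h_\xi+4\varepsilon\}.$$

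Suppose $\xi\in c_i+\eta W_i$. Since $\xi\in P_i$, we have $h_\xi(x_i)\le\min h_\xi+\varepsilon$. So for $v\in B_i$,

$$h_\xi(x_i+v)=\Delta_vh(x_i)+2h_\xi(x_i)-h_\xi(x_i-v)\le\min h_\xi+4\varepsilon.$$

Also, for $z\in\Sigma$ and $\zeta\in W_i$, the relation $\xi+\eta\zeta\in P_i$ gives

$$\eta\langle\zeta,z-x_i\rangle\le h_\xi(z)-h_\xi(x_i)+\varepsilon\le5\varepsilon.$$

Therefore $S_i\subset\Sigma\subset x_i+(5/\eta)B_i$. The disjoint sets $S_i$ belonging to these indices each fill at least the fraction $(\theta\eta/5)^n$ of $\Sigma$. This proves the claim.

All the $P_i$ lie in a fixed ball, because $h$ is bounded on $(R+1)\mathbb B$. Hence $\sum|W_i|\le C$. John's ellipsoid theorem gives $|B_i||W_i|\ge c\,\varepsilon^n$ with $c=c(n)>0$, and the second inequality follows.

ii) Since $|B_i|\le C\varepsilon^{n/2}$, separated families have bounded size. Take a maximal one. For $x\in K$ there are $i$ and $z\in(x+\theta B_x)\cap S_i$. By Lemma 2.2,

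$$\|\cdot\|_{x_i}\le8\|\cdot\|_z\le64\|\cdot\|_x.$$

So $\|x-x_i\|_{x_i}\le65\theta=1$. ∎

## §3. Lower Bound for the Smoothness of Prescribed Fronts

We first dispose of the points where $A_x=0$. This is a step of Morse–Sard type; compare [8] for $n=2$.

**Lemma 3.1.** *If $n\le2m$ and $Z=\{x:A_x=0\}$, then $|u(Z)|=0$.*

**Proof.** It suffices to work inside a fixed ball $R\mathbb B$. We use twice that outer measure is continuous along increasing unions.

i) Let $K\subset Z$. By (2.5) and the Cauchy–Schwarz inequality, the covering of $K$ has at most $C\varepsilon^{-n/2}|K+\sqrt\varepsilon\,\mathbb B|^{1/2}$ cells. By (2.3), $u$ maps each cell into a ball of radius $2m\varepsilon$. Letting $\varepsilon\to0$ gives $|u(K)|\le C|\overline K|^{1/2}$.

Now let $Z'\subset Z$ be null and let $U\supset Z'$ be open. Applying this bound to the sets $\{x\in Z':\operatorname{dist}(x,\mathbb R^n\setminus U)\ge1/j\}$ gives $|u(Z')|\le C|U|^{1/2}$. Hence $|u(Z')|=0$.

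ii) By Alexandrov's theorem [15, Chapter 13], at almost every point a convex function has a second-order expansion, and its subdifferential has the corresponding first-order expansion. Apply this to $h_0\pm F_i$. At almost every $x$, the map $x\mapsto A_x$ is differentiable, $A_x$ is the derivative of $u$, and the derivative of $A_x$ gives the second-order term of $u$. In particular $Z$ is measurable, and this second-order term vanishes at those points which are also density points of $Z$.

So, outside a null subset of $Z$, we have $u(x+v)-u(x)=o(|v|^2)$. For any $\eta>0$, these points lie in the increasing union of the sets

$$K_j=\{x\in R\mathbb B:|u(x+v)-u(x)|\le\eta|v|^2\text{ for }|v|\le1/j\}.$$

Cover $K_j$ by $Cj^n$ balls of radius $1/j$ centred in $K_j$. Then $|u(K_j)|\le Cj^n(\eta j^{-2})^m\le C\eta^m$. As $\eta$ is arbitrary, this and i) prove the lemma. ∎

The graph that cannot be a front comes from a Weierstrass function.

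**Lemma 3.2.** *Let $0<\alpha<1$ and $s=1+\alpha$. There are a function $\varphi_\alpha\in C^{1,\alpha}$ with Lipschitz constant less than $1$, a constant $c_0>0$, scales $b_k=q^{-k}$ with $q\ge3$, and sets $V_k\subset I$, with these properties. Almost every $y\in I$ lies in infinitely many $V_k$, and*

$$\Delta_z\varphi_\alpha(y)\ge c_0b_k^s\qquad\text{for }y\in V_k,\quad b_k/4\le|z|\le b_k/2.\tag{3.1}$$

**Proof.** Let $q$ be a large multiple of $3$, and put

$$\psi(y)=\sum_{k\ge1}b_k^s\sum_{i=1}^m\cos\frac{2\pi y_i}{b_k},\qquad V_k=\Big\{y\in I:\cos\frac{2\pi y_i}{b_k}\le-\frac12\text{ for all }i\Big\}.$$

The gradient of $\psi$ is bounded, and

$$|\nabla\psi(y)-\nabla\psi(y')|\le C\sum_kb_k^\alpha\min\{1,|y-y'|/b_k\}\le C|y-y'|^\alpha.$$

Up to a null set, $V_k$ is determined by the $(k+1)$-st base-$q$ digits of the coordinates. So the $V_k$ are independent events of probability $3^{-m}$, and almost every $y$ lies in infinitely many of them.

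For $y,z$ as in (3.1), the $k$-th term contributes to $\Delta_z\psi(y)$ at least

$$b_k^s\sum_i\Big(1-\cos\frac{2\pi z_i}{b_k}\Big)\ge8b_k^{s-2}|z|^2\ge\tfrac12b_k^s.$$

The other terms contribute in absolute value at most

$$b_k^s\sum_{l\ge1}\big(\pi^2q^{-l(2-s)}+4mq^{-ls}\big),$$

which is less than $b_k^s/4$ for large $q$. Let $\varphi_\alpha$ be a small positive multiple of $\psi$. ∎

**Theorem 3.1 (Obstruction below the Critical Exponent).** *Let $m\le n\le2m$ and $0<\alpha<\alpha_*$. Let $F=(u,w):\mathbb R^n\to\mathbb R^p$ be $D$-d.c., and suppose that*

$$w(x)\ge\varphi_\alpha(u(x))\quad\text{whenever }u(x)\in I.\tag{3.2}$$

*Then the set $\{y\in I:(y,\varphi_\alpha(y))\in F(\mathbb R^n)\}$ has measure zero. Consequently, no program* (P) *in $n$ variables has all points of the antichain $\Gamma(\varphi_\alpha)$ among its weakly efficient values.*

**Proof.** Write $\varphi=\varphi_\alpha$ and $s=1+\alpha$, so that $s<4m/(m+n)$. Fix integers $j\ge1$ and $1\le r\le m$. Let $K$ be the set of $x\in j\mathbb B$ such that

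- $u(x)\in I$, $\operatorname{dist}(u(x),\partial I)\ge1/j$ and $w(x)=\varphi(u(x))$;
- $A_x$ has rank $r$, and its nonzero singular values are at least $1/j$.

By Lemma 3.1, it is enough to prove $|u(K)|=0$.

i) Let $\varepsilon$ be small, $x\in K$ and $v\in B_x$. Then $|v|\le\sqrt\varepsilon$, so $u(x\pm v)\in I$. Using (2.3), Lemma 2.2, the Lipschitz bound for $\varphi$, and (3.2), we get

$$\begin{aligned}\Delta_{A_xv}\varphi(u(x))&\le\varphi(u(x+v))+\varphi(u(x-v))-2\varphi(u(x))+4m\varepsilon\\&\le\Delta_vw(x)+4m\varepsilon\le6m\varepsilon.\end{aligned}$$

For large $k$ take $\varepsilon=c_0b_k^s/(7m)$, and put $K^k=K\cap u^{-1}(V_k)$. If $x\in K^k$, then by (3.1) the set $A_xB_x$ contains no vector of length $b_k/2$. It is convex and contains $0$, so

$$A_xB_x\subset b_k\mathbb B\qquad(x\in K^k).\tag{3.3}$$

ii) For such $x$, the projection of $B_x$ onto $(\ker A_x)^\perp$ lies in a ball of radius $jb_k$. Its projection onto $\ker A_x$ lies in a ball of radius $\sqrt\varepsilon$. Hence

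$$|B_x|\le Cb_k^r\varepsilon^{(n-r)/2}.$$

By the second inequality in (2.5), the covering of $K^k$ has at most $Cb_k^r\varepsilon^{-(n+r)/2}$ cells.

By (2.3) and (3.3), $u$ maps each cell into the $2m\varepsilon$-neighbourhood of an $r$-dimensional ball of radius $b_k$. Since $\varepsilon\le b_k$ for large $k$, this neighbourhood has measure at most $Cb_k^r\varepsilon^{m-r}$. Therefore

$$|u(K)\cap V_k|=|u(K^k)|\le Cb_k^\gamma,\qquad \gamma=2r-\frac s2(n+3r-2m),$$

with $C$ independent of $k$.

iii) As $n-2m\le0$ and $r\le m$, we have $n-2m\le(r/m)(n-2m)$. Thus

$$\gamma\ge\frac r2\Big(4-s\,\frac{m+n}{m}\Big)>0.$$

So $\sum_k|u(K)\cap V_k|<\infty$, and the points of $u(K)$ lying in infinitely many $V_k$ form a null set. By Lemma 3.2 the remaining points also form a null set. Hence $|u(K)|=0$.

Finally, suppose all points of $\Gamma(\varphi)$ are weakly efficient values. Then (3.2) holds because $e\in\operatorname{int}D$, while $\Gamma(\varphi)\subset F(\mathbb R^n)$. This contradicts the first assertion. ∎

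For smooth objectives, the additional variables do not lower the exponent at all.

**Theorem 3.2 (Obstruction for Smooth Objectives).** *Let $m\le n\le2m$. For maps $F$ with locally Lipschitz derivative, the conclusions of Theorem 3.1 hold for every $0<\alpha<1$.*

**Proof.** In Lemma 2.1 we can take $h_0(x)=\sigma(|x|^2)$, where $\sigma$ is smooth, convex and increasing and $\sigma'$ grows fast enough. Then $\Delta_vh(x)\le C|v|^2$ for $x\in K$ and $|v|\le1$. By Lemma 2.2, $B_x\supset c\sqrt\varepsilon\,\mathbb B$ for some $c>0$. So $A_xB_x$ contains a vector of length $c\sqrt\varepsilon/j$.

Step i) above did not use $\alpha<\alpha_*$. Since $s<2$, the inclusion (3.3) is impossible for large $k$. Thus $K^k$ is eventually empty, and $|u(K)|=0$ as before. ∎

## §4. Construction of Cone-D.C. Programs with Prescribed Fronts

We shall write a given function of $y\in\mathbb R^m$ as the minimum, over $d$ further variables $x$, of a d.c. function. Each frequency of the given function is placed on thin tubes in $(x,y)$-space. The tubes must be sparse enough for a convex function to be strongly curved along them, yet their projections must cover all values of $y$. The next lemma supplies their slope.

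Let $1\le d\le m$, let $q\ge2$ be an integer, and put $\Lambda=q^d$ and $\Theta=q^m$.

**Lemma 4.1.** *There is an $m\times d$ matrix $M$ with entries in $[0,1]$ such that, for every $Y\in\mathbb R^m$, some $X\in[0,\Theta]^d$ satisfies $\operatorname{dist}_\infty(Y-MX,\Lambda\mathbb Z^m)\le1$.*

**Proof.** Let the first $d$ rows of $M$ form the identity matrix. Let the other rows form the matrix $M'$, where $M'_{ij}$ is the fractional part of $q^{(m-d)(j-1)}\Lambda^{-i}$, for $1\le i\le m-d$ and $1\le j\le d$.

Choose $X^0\in[0,\Lambda)^d$ congruent to $(Y_1,\dots,Y_d)$ modulo $\Lambda$. Consider $X=X^0+\Lambda\nu$ with $\nu\in\{0,\dots,q^{m-d}-1\}^d$. Then $X\in[0,\Theta]^d$, and the first $d$ coordinates of $Y-MX$ lie in $\Lambda\mathbb Z$.

As $\nu$ varies, $J=\sum_j\nu_jq^{(m-d)(j-1)}$ takes every integer value in $[0,\Lambda^{m-d})$. Write $J=\sum_{l=1}^{m-d}J_l\Lambda^{l-1}$ in base $\Lambda$. Then

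$$\Lambda(M'\nu)_i\equiv J\Lambda^{1-i}\equiv J_i+\sum_{l<i}J_l\Lambda^{l-i}\pmod\Lambda.$$

Choosing $J_1,J_2,\dots$ in turn brings each remaining coordinate of $Y-MX$ within $1$ of $\Lambda\mathbb Z$. ∎

**Theorem 4.1 (Prescribed Marginal Function).** *Let $1\le d\le m$ and $\dfrac{2m-d}{2m+d}<\alpha\le1$. For every $\varphi\in C^{1,\alpha}$ there is a d.c. function $G:\mathbb R^d\times\mathbb R^m\to\mathbb R$ such that*

$$\min_{x\in\mathbb R^d}G(x,y)=\varphi(y)\qquad\text{for all }y\in\mathbb R^m.$$

**Proof.** Put $s=1+\alpha$, so that $s(m+d/2)>2m$. The integer $q$ will be chosen in step iv). In steps i)–iii), all constants depend only on $m$, and in particular not on $q$ or $k$.

i) *Weights.* For $k\ge0$ put $\ell_k=\Theta^{-k}$ and $\beta_k=\ell_k\Lambda^{-k/2}$. Define linear maps into $\mathbb R^m$ by

$$\tau_k(x,y)=\frac y{\beta_k}-\frac{Mx}{\ell_k}.$$

For a direction $v=(\dot x,\dot y)$ write

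$$|v|_k^2=\frac{|\dot x|^2}{\ell_k^2}+\frac{|\dot y|^2}{\beta_k^2},\qquad Q_k=\ell_k^2|v|_k^2=|\dot x|^2+\Lambda^k|\dot y|^2.$$

Then

$$|\tau_k(v)|\le C|v|_k,\qquad |v|_{k-1}\le\Theta^{-1}|v|_k,\qquad Q_k\le\Lambda Q_{k-1}.\tag{4.1}$$

Let $\rho$ be the convolution of $(\operatorname{dist}(t,\Lambda\mathbb Z)-3m-1)^+$ with a fixed smooth probability density supported in $[-1,1]$. Then $\rho\ge0$ and $|\rho'|,|\rho''|\le C$. The $\Lambda$-periodic function $\omega=e^{-\rho}$ equals $1$ within distance $3m$ of $\Lambda\mathbb Z$, and $\int_0^\Lambda\omega\le C$. Define

$$\Pi_0=1,\qquad \Pi_k=\Pi_{k-1}\prod_{i=1}^m\omega(\tau_{k,i}).$$

Thus $0<\Pi_k\le\Pi_{k-1}\le1$. Differentiate $\log\Pi_k$ and sum the geometric series provided by (4.1). This gives

$$|\partial_v\Pi_k|\le C\Pi_k|v|_k,\qquad |\partial_v^2\Pi_k|\le C\Pi_k|v|_k^2.\tag{4.2}$$

ii) *For every $y$ there is an $x$ with $\Pi_k(x,y)=1$ for all $k$.* Start from $x^0=0$. Given $x^{k-1}$, apply Lemma 4.1 to $Y=\tau_k(x^{k-1},y)$ and put $x^k=x^{k-1}+\ell_kX$. Then

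$$|x^k-x^{k-1}|_\infty\le\ell_{k-1},\qquad \operatorname{dist}_\infty(\tau_k(x^k,y),\Lambda\mathbb Z^m)\le1.$$

The limit $x$ satisfies $|x-x^k|_\infty\le2\ell_k$. So each coordinate of $\tau_k(x,y)$ is within $1+2d\le3m$ of $\Lambda\mathbb Z$, for every $k\ge1$. This proves the assertion.

iii) *A convex control function.* Let $\bar\omega\le C/\Lambda$ be the mean of $\omega$. Let $H$ be the $\Lambda$-periodic function with $H''=\omega-\bar\omega$ and $H(0)=0$. Then $|H'|\le C$ and $|H|\le C\Lambda$. Put

$$\chi_0=\tfrac14(|x|^2+|y|^2),\qquad \chi_k=\ell_k^2\,\Pi_{k-1}\sum_{i=1}^mH(\tau_{k,i})\quad(k\ge1).$$

For $k\ge1$, the product rule, (4.1), (4.2) and the inequality $\Pi_{k-1}\omega(\tau_{k,i})\ge\Pi_k$ give

$$\partial_v^2\chi_k\ge\ell_k^2\Pi_k|\tau_k(v)|^2-C\ell_k^2\Pi_{k-1}\Big(\frac{|v|_k^2}{\Lambda}+|v|_{k-1}|v|_k+\Lambda|v|_{k-1}^2\Big).$$

For the main term,

$$\ell_k^2|\tau_k(v)|^2=|\Lambda^{k/2}\dot y-M\dot x|^2\ge\tfrac12Q_k-C|\dot x|^2\ge\tfrac12Q_k-CQ_{k-1}.$$

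After multiplication by $\ell_k^2$, the three terms in the parentheses are at most

$$Q_{k-1},\qquad \Lambda^{1/2}\Theta^{-1}Q_{k-1},\qquad \Lambda\Theta^{-2}Q_{k-1},$$

respectively. Since $\Lambda\le\Theta$, there is $C_0=C_0(m)\ge1$ such that

$$\partial_v^2\chi_k\ge\tfrac12\Pi_kQ_k-C_0\Pi_{k-1}Q_{k-1}.$$

Also $\partial_v^2\chi_0=\frac12Q_0$. Put $\kappa=1/(4C_0)$ and $\chi^N=\sum_{k=0}^N\kappa^k\chi_k$. Each negative term is absorbed by the preceding positive one, so

$$\partial_v^2\chi^N\ge\frac14\sum_{k=0}^N\kappa^k\Pi_kQ_k.\tag{4.3}$$

As $|\chi_k|\le C\Lambda\ell_k^2$ for $k\ge1$, the functions $\chi^N$ converge to a finite convex function $\chi$.

iv) *The function $G$.* Since $\kappa$ does not depend on $q$, we can now fix $q$ so large that

$$\beta_1^s\ell_1^{-2}=q^{\,2m-s(m+d/2)}\le\kappa.\tag{4.4}$$

From here on, constants may depend on $q$ and $\varphi$, but not on $k$.

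Let $\varphi^{(k)}$ be the mollification of $\varphi$ at scale $\beta_k$ by a fixed even smooth kernel of compact support. In the supremum norm,

$$\|\varphi-\varphi^{(k)}\|\le C\beta_k^s,\qquad\|\nabla\varphi-\nabla\varphi^{(k)}\|\le C\beta_k^{s-1},\qquad\|\nabla^2\varphi^{(k)}\|\le C\beta_k^{s-2}.$$

The ratio $\beta_{k-1}/\beta_k$ is constant. So $\psi_k=\varphi^{(k)}-\varphi^{(k-1)}$ satisfies $\|\nabla^j\psi_k\|\le C\beta_k^{s-j}$ for $j=0,1,2$. With $a_k=\|\psi_k\|$, define

$$G(x,y)=\varphi^{(0)}(y)+\sum_{k\ge1}\Big[a_k+\Pi_k(x,y)\big(\psi_k(y)-a_k\big)\Big].$$

The series converges uniformly. The $k$-th bracket is at least $\psi_k(y)$, with equality when $\Pi_k=1$. By step ii), $\min_xG(x,y)=\varphi(y)$.

By (4.2) and (4.4), the second derivative of the $k$-th bracket in the direction $v$ has absolute value at most

$$C\beta_k^s\Pi_k|v|_k^2=C\beta_k^s\ell_k^{-2}\Pi_kQ_k\le C\kappa^k\Pi_kQ_k.$$

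Also $|\partial_v^2\varphi^{(0)}|\le CQ_0$. Let $G^N$ be the partial sum up to $k=N$. By (4.3), there is $C_1$ independent of $N$ such that $G^N+C_1\chi^N$ is convex. In the limit $G+C_1\chi$ is convex, so $G$ is d.c. ∎

Theorem 3.1, applied to the map $(x,y)\mapsto(y,G(x,y))$, shows that the exponent in Theorem 4.1 cannot be lowered. In particular, every $C^{1,\alpha}$ function of one variable is a partial minimum of a d.c. function of two variables when $1/3<\alpha\le1$, and this is false when $0<\alpha<1/3$.

**Theorem 4.2 (Fronts above the Critical Exponent).** *Let $m<n\le2m$ and $\alpha_*<\alpha\le1$, or let $n=m$ and $\alpha=1$. If $\varphi\in C^{1,\alpha}$ and $\Gamma(\varphi)$ is an antichain, then $\Gamma(\varphi)$ is the front of a program* (P) *in $n$ variables.*

**Proof.** If $n>m$, take $G$ from Theorem 4.1 with $d=n-m$. If $n=m$, take $G=\varphi$, which is d.c. Let $L'$ be the Lipschitz constant of $\varphi$, and put

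$$F(x,y)=\big(y,\ G(x,y)+(L+L')\operatorname{dist}(y,I)\big).$$

By Lemma 2.1, $F$ is $D$-d.c. Its range contains $\Gamma(\varphi)$. If $y^0$ is the point of $I$ nearest to $y$, then

$$F(x,y)-(y^0,\varphi(y^0))=(y-y^0,t)\quad\text{with }t\ge L|y-y^0|.$$

This vector lies in $D$ by (2.1), so (2.2) holds. ∎

The improvement of the duality theorem suggested in Section 1 can now be ruled out.

**Corollary 4.1.** *For every $n\ge p$ there is a program* (P) *whose front is the graph over $I$ of a $C^1$ function that agrees with any given d.c. function on $\mathbb R^m$ only on a null set. In particular, countably many graphs of such d.c. functions cannot cover this front.*

**Proof.** Unused variables can be added, so let $n=m+1$. Then $\alpha_*<1$. Choose $\alpha\in(\alpha_*,1)$. By Theorem 4.2, $\Gamma(\varphi_\alpha)$ is a front.

Suppose a d.c. function $\psi$ equals $\varphi_\alpha$ on a set $S\subset I$ of positive measure. Choose a density point $y\in S$ which lies in infinitely many $V_k$ and at which $\psi$ has a second-order expansion. For all large $k$ there is $z$ with $b_k/4\le|z|\le b_k/2$ and $y\pm z\in S$. Then (3.1) gives $c_0b_k^{1+\alpha}\le\Delta_z\psi(y)=O(b_k^2)$ for infinitely many $k$, which is impossible. ∎

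It remains to pass beyond $n=2m$.

**Theorem 4.3 (Arbitrary Compact Fronts).** *Every nonempty compact antichain in $\mathbb R^p$ is the front of a program* (P) *in $n$ variables if and only if $n\ge2p-1$.*

**Proof.** Since unused variables can be added, necessity follows from Theorem 3.1 with $n=2m$. For the same reason, it suffices to prove sufficiency for $n=2m+1$.

i) Let $Y$ be a nonempty compact antichain. By (2.1), distinct points $(y,t),(y',t')\in Y$ satisfy $|t-t'|<L|y-y'|$. Hence $Y=\gamma(S)$ for a compact set $S\subset I$ and a Lipschitz map $\gamma$ on $S$.

Put $R=4^m+1$. Consider the Cantor set of points $x=\sum_{k\ge1}a_kR^{-k}$ with digits $a_k\in\{0,\dots,4^m-1\}^n$. Fix a bijection $\sigma$ from this digit set onto $\{0,\dots,4^n-1\}^m$. Then $\pi(x)=\sum_k\sigma(a_k)4^{-nk}$ maps the Cantor set onto $I$. If the digits of $x$ and $x'$ first differ at place $k$, then

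$$|x-x'|_\infty\ge4^{-m}R^{-k},\qquad|\pi(x)-\pi(x')|_\infty\le4^{-n(k-1)}.$$

The map $\Phi=\gamma\circ\pi$ takes the compact set $X=\pi^{-1}(S)$ onto $Y$. Since $4^n\ge R^2$, there is $\mu$ with

$$|\Phi(c)-\Phi(c')|\le\mu|c-c'|^2\qquad(c,c'\in X).$$

ii) Put

$$\Psi_i(x)=\min_{c\in X}\big(\Phi_i(c)+2\mu|x-c|^2\big),\qquad\delta(x)=\operatorname{dist}(x,X).$$

The functions $\Psi_i-2\mu|x|^2$ and $\delta^2-|x|^2$ are concave, so $\Psi_i$ and $\delta^2$ are d.c. Let $c^0\in X$ be nearest to $x$. Taking $c=c^0$ bounds $\Psi_i(x)$ from above, and the inequality $|c-c^0|^2\le2|x-c|^2+2\delta(x)^2$ bounds it from below. Together they give

$$|\Psi_i(x)-\Phi_i(c^0)|\le2\mu\,\delta(x)^2.$$

For large $C$, the $D$-d.c. map $F=\Psi+C\delta^2e$ therefore equals $\Phi$ on $X$ and satisfies $F(x)\in\Phi(c^0)+D$ everywhere. So (2.2) holds. ∎

Theorems 3.1, 4.2 and 4.3 also count the variables needed to obtain all $C^{1,\alpha}$ antichain graphs over $I$ as fronts. For $0<\alpha<1/3$ the least number is exactly $2p-1$. For $1/3<\alpha<1$ put $t=(p-1)(3-\alpha)/(1+\alpha)$. The least number is $\lceil t\rceil$ if $t$ is not an integer, and it is $t$ or $t+1$ otherwise.
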